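\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bbm,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbbm{1}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Decentralized Policies for Video Streaming under Energy Constraints on Every Time Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An access point (AP) serves $N$ clients, each a finite Markov decision process that can idle and that reaches a fixed state under every policy. Singh and Kumar showed that a decentralized policy is optimal when only the expected long-run power is limited to $\bar E$. We require instead that, on every sample path, every window of $W$ slots use at most $\bar EW+\beta$ units of energy.

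Suppose that the price-optimal policies of each client share one recurrent class, which idling does not leave. We prove that, for every $\beta$, a decentralized policy with allowance $\beta+\kappa$ is at least as good as the best centralized policy with allowance $\beta$. The constant $\kappa$ depends on the instance but not on $\beta$. The AP broadcasts one of five symbols, computed from past total consumption, and no client randomizes. In both classes, the allowance needed to come within $\eps$ of the average-power optimum is $K/\eps+\gamma\log(1/\eps)+O(1)$, with explicit $K$ and $\gamma$. Without the recurrence condition both allowances are $K/\eps+O(\log(1/\eps))$. For video clients in general position, the constant-$\kappa$ result holds for all but finitely many budgets. Finally, under a variance condition, policies without a broadcast need an allowance of order $1/\eps$, even when $K=0$.
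\end{abstract}

\begin{IEEEkeywords}
Decentralized Control, Constrained Markov Decision Processes, Token Bucket, Video Streaming.
\end{IEEEkeywords}

\section{Introduction}
An access point (AP) that streams video over unreliable channels must divide its power among clients whose playback buffers fluctuate at random. One would like a policy that
\begin{enumerate}[i)]
\item lets each client choose resolution and power from its own buffer level,
\item needs little signalling,
\item respects the energy supply at all times and on all sample paths, and
\item performs as well as a controller that sees every buffer.
\end{enumerate}
The main theorem of Singh and Kumar~\cite[Theorem 1]{sk} achieves i), ii) and iv) through a fixed price for energy. Its constraint, however, is on an expected long-run average, so the resulting policy may overspend by an unbounded amount. An AP that is fed through a finite battery cannot run it.

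This paper obtains all four properties, at the expense of a bounded increase in battery size. We limit the energy used in each window of $W$ slots to $\bar EW+\beta$. The case $\beta=0$ is a peak power constraint, and the problem of~\cite{sk} is the limit $\beta\to\infty$. For finite $\beta$ the constraint couples the sample paths of the clients, and the problem no longer separates under a single multiplier.

We prove three results. First, for \emph{regular} instances (Definition~\ref{def:reg}), a deterministic decentralized policy with a five-valued broadcast and allowance $\beta+\kappa$ does at least as well as every centralized policy with allowance $\beta$. We show this by finding, up to an additive constant, the allowance that each class needs for a given cost. Without regularity we find it up to a logarithmic term (Theorem~\ref{th:main}). Second, the streaming model is regular unless some client is indifferent between being served and being shut off. For clients in general position we cover that case too, for all but finitely many budgets (Theorem~\ref{th:video}). Third, the broadcast cannot be dropped. Under a variance condition, removing it can raise the required allowance from $O(\log(1/\eps))$ to order $1/\eps$ (Theorem~\ref{th:silent}). All constants may depend on the instance, including $N$.

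Section~\ref{sec:prev} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:main} states the main theorem, and Sections~\ref{sec:lower} and~\ref{sec:upper} prove it. Section~\ref{sec:video} treats video clients, Section~\ref{sec:silent} treats policies without a broadcast, and Section~\ref{sec:end} concludes.

\section{Previous Works}\label{sec:prev}
Separation by a price under an average constraint goes back to Whittle~\cite{whittle} and to the theory of constrained Markov decision processes (MDPs)~\cite{altman}. The closest result to ours is~\cite[Theorem 1]{sk}.

Per-slot constraints are usually studied as $N\to\infty$. Under a mixing assumption, the gap per client is $O(1/\sqrt N)$ for heterogeneous clients~\cite{zhw}. For identical clients, non-degeneracy and local stability improve this to $O(1/N)$~\cite{hong26}, and to an exponentially small gap for restless bandits~\cite{hong24}. Those policies coordinate the current actions of the clients. We fix $N$ and vary $\beta$, so neither kind of result implies the other.

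The window constraint is the burstiness constraint of Cruz~\cite{cruz}. Golan and Shimkin~\cite{golan} solve MDPs under it by adding the deficit to the state. In our problem this gives a centralized policy on a state space exponential in $N$.

For a single controller, the order of the buffer needed for a given loss is known in many models~\cite{berry,neely,koksal}. Vineeth and Mukherji~\cite{vineeth} found the orders $\log(1/\eps)$ and $1/\eps$ for a controlled queue. Onyeze et al.~\cite{onyeze} obtain exponentially small loss from a bang-bang rule. Our use of buffer zones comes from this literature. Bounds on the order do not suffice here, since two classes of policies must be matched to within an additive constant.

We borrow four further ideas: variance minimization among optimal policies~\cite{mandl}, the reflection rate $\sigma^2/(2\beta)$ of Brownian motion in an interval~\cite{harrison}, risk-sensitive policy improvement~\cite{howard}, and the additivity of effective bandwidths~\cite{kelly}. Control of many devices by one broadcast signal appears, for example, in~\cite{busic}.

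\section{System Description}\label{sec:model}
Client $n\in\{1,\dots,N\}$ has finitely many states $x_n$ and actions $u_n$, a transition kernel $P_n$, a cost $c_n(x_n,u_n)$ and an energy consumption $e_n(x_n,u_n)\ge0$. Given the states and actions, the clients move independently. Every state offers an \emph{idle} action that uses no energy. A \emph{pure} policy is a stationary deterministic one. We assume:

\smallskip
(A) Each client starts in a state $0$ that is reachable from every state under every pure policy.
\smallskip

Thus each pure policy has one recurrent class, which contains $0$. Also, the time to reach $0$ has a geometric tail, uniformly over all policies and histories. Indeed, the set of states from which $0$ can surely be avoided for $k$ steps decreases with $k$, and its limit is empty by (A).

Write $x$ and $u$ for the joint state and action, and $c=\sum_nc_n$, $e=\sum_ne_n$. Let $Pf(x,u)$ be the expected value of $f$ at the next state. The history $\F_t$ includes $x(t)$ and $u(t)$. The cost of a policy is
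\[
J=\limsup_{k\to\infty}\frac1k\sum_{t<k}\E\,c(t).
\]
Fix a budget $\bar E>0$. A policy is \emph{$\beta$-feasible} if, almost surely,
\begin{equation}\label{window}
\sum_{\tau=t}^{t+W-1}e(\tau)\le\bar EW+\beta\quad\text{for all }t\ge0,\ W\ge1 .
\end{equation}
Define the battery level $b$ and the overflow $w$ by $b(0)=\beta$ and
\begin{align*}
w(t)&=(b(t)+\bar E-e(t)-\beta)^+,\\
b(t+1)&=b(t)+\bar E-e(t)-w(t).
\end{align*}
Then \eqref{window} holds exactly when $b(t)\ge0$ for all $t$.

We compare three classes of policies.
\begin{enumerate}
\item A \emph{centralized} policy may use the whole history and may randomize.
\item In a \emph{broadcast} policy, the AP sends in slot $t$ one of five symbols, determined by $e(0),\dots,e(t-1)$. Each client's action is a fixed function of that symbol and its own state.
\item In a \emph{silent} policy, each client uses only its own history, private randomness, and a common random seed drawn in advance.
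\end{enumerate}
We use subscripts $\mathrm c,\mathrm b,\mathrm s$ for these classes. Let $J_{\mathrm c}(\beta)$ and $J_{\mathrm b}(\beta)$ be the infimal costs of $\beta$-feasible policies.

Let $\rho_n(\lambda)$ be the least average of $c_n+\lambda e_n$ over the pure policies of client $n$. It is concave and piecewise linear. Put
\[
D(\lambda)=\sum_n\rho_n(\lambda)-\lambda\bar E,\qquad J^\star=\max_{\lambda\ge0}D(\lambda).
\]
By~\cite[Theorem 1]{sk}, $J^\star$ is the optimal cost under the average power constraint, and independent stationary randomized client policies attain it. That proof is linear programming duality, and it applies under (A). Let $\beta_{\mathrm c}(\eps)$, $\beta_{\mathrm b}(\eps)$ and $\beta_{\mathrm s}(\eps)$ be the infimal $\beta$ for which the class contains a $\beta$-feasible policy with $J\le J^\star+\eps$.

Throughout, $\eps\in(0,1]$. The letter $C$ denotes positive constants that depend only on the clients and $\bar E$, and may change from line to line.

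\section{Optimality of a Decentralized Solution under Window Constraints}\label{sec:main}
\subsection{Prices and the constant $K$}
Since idling uses no energy, $D(\lambda)\to-\infty$. The maximizers of $D$ on $[0,\infty)$ therefore form an interval $[\lambda_2,\lambda_1]$, of length $\Delta\ge0$. Note that $\Delta>0$ only if $\bar E$ is one of the finitely many slopes of $\sum_n\rho_n$. Index $1$ will go with a nearly empty battery and index $2$ with a nearly full one. Set
\[
s_1=1,\quad s_2=-1,\quad d_1=b,\quad d_2=\beta-b.
\]

The average-cost optimality equation~\cite[Sec.~8.4]{puterman} provides functions $h_{n,i}$ such that
\[
r_{n,i}:=c_n+\lambda_ie_n+P_nh_{n,i}-h_{n,i}-\rho_n(\lambda_i)\ge0,
\]
with equality for some action in each state. Such actions are \emph{$i$-greedy}. A pure policy is optimal at price $\lambda_i$ exactly when it is $i$-greedy on its recurrent class. If $\Delta=0$ we take $h_{n,1}=h_{n,2}$. Put $r_i=\sum_nr_{n,i}$.

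Suppose $\Delta>0$. Concave functions with an affine sum are affine, so each $\rho_n$ has a constant slope $E_n$ on $[\lambda_2,\lambda_1]$, and $\sum_nE_n=\bar E$. With $g_n=(h_{n,1}-h_{n,2})/\Delta$,
\begin{equation}\label{poisson}
e_n-E_n+P_ng_n-g_n=(r_{n,1}-r_{n,2})/\Delta .
\end{equation}
Let $v_n(x_n,u_n)$ be the variance of $g_n$ at the next state. A pure policy that is optimal at an interior price is optimal at both endpoints. Among these policies let $\pi^0_n$ minimize the stationary mean of $v_n$, and call the minimum $\sigma_n^2$. By \eqref{poisson}, it is the asymptotic variance per slot of the energy used under $\pi_n^0$. Put $g=\sum_ng_n$, $v=\sum_nv_n$, $\sigma^2=\sum_n\sigma_n^2$ and
\[
K=\Delta\sigma^2/2 .
\]
If $\Delta=0$, put $K=0$ and $g=0$.

\subsection{Regularity and the constant $\gamma$}
\begin{definition}\label{def:reg}
An instance is \emph{regular} if, for each $n$, all pure policies that are optimal at $\lambda_1$ or at $\lambda_2$ have the same recurrent class $Y_n$, and idling does not lead out of $Y_n$. We write $Y=\prod_nY_n$.
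\end{definition}

For example, an instance is regular if all pure policies are irreducible. In a regular instance, an $i$-greedy pure policy $\pi$ of client $n$ gives an irreducible matrix on $Y_n$ with entries
\begin{equation}\label{matrix}
\exp\big(s_i\theta e_n(y,\pi(y))\big)P_n(y'\mid y,\pi(y)).
\end{equation}
Let $\Lambda_{n,i}(\theta)$ be the logarithm of the smallest Perron root among these policies. Define
\begin{align*}
\Gamma_i(\theta)&=\sum_n\Lambda_{n,i}(\theta)-s_i\theta\bar E,\\
\theta_i&=\sup\{\theta\ge0:\Gamma_i(\theta)\le0\},
\end{align*}
except that $\theta_2=\infty$ when $\lambda_2=0$. Lemma~\ref{l:guard} shows that $\theta_i>0$. With $1/\infty=0$, put
\[
\gamma=1/\theta_1+1/\theta_2 .
\]

Let $\varphi>0$ be the product over $n$ of the right Perron vectors of the minimizing policies. For $x\in Y$ and every $i$-greedy $u$,
\begin{equation}\label{eigen}
\exp\big(s_i\theta(e-\bar E)\big)P\varphi\ \ge\ \exp(\Gamma_i(\theta))\,\varphi ,
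\end{equation}
with equality for the minimizers. By independence it suffices to check this one client at a time. If a greedy action violated the inequality, switching to it would give an irreducible matrix with a strictly smaller Perron root, as in~\cite{howard}.

\subsection{The main theorem}
\begin{theorem}\label{th:main}
Assume (A).

(i) For every instance,
\[
\frac K\eps-C\le\beta_{\mathrm c}(\eps)\le\beta_{\mathrm b}(\eps)\le\frac K\eps+C\log\frac2\eps .
\]

(ii) For a regular instance, both $\beta_{\mathrm c}(\eps)$ and $\beta_{\mathrm b}(\eps)$ are within $C$ of
\[
\Psi(\eps):=K/\eps+\gamma\log(1/\eps).
\]

(iii) For a regular instance there is a constant $\kappa$ such that
\[
J_{\mathrm b}(\beta+\kappa)\le J_{\mathrm c}(\beta)\quad\text{for every }\beta\ge0 .
\]
\end{theorem}

Inverting (ii) gives the optimal gap of both classes as $\beta\to\infty$. It is $K/(\beta-\gamma\log\beta+O(1))$ if $K>0$, and $\Theta(\exp(-\beta/\gamma))$ if $K=0<\gamma$.

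\begin{remark}
In general $\kappa$ cannot be $0$. Take $\bar E=1$ and two clients whose states, after the first slot, are independent fair bits. In state $1$ a client either spends one unit of energy or pays cost $1$. This instance is regular, and $J_{\mathrm c}(0)=1/4$. A broadcast symbol is independent of the current bits, so with $\beta=0$ it can permit only one client to spend. Hence $J_{\mathrm b}(0)=1/2$.
\end{remark}

\section{Lower Bound for Centralized Policies}\label{sec:lower}
Fix a $\beta$-feasible policy, with gap $G=J-J^\star$. Choose a sequence of horizons along which the average cost tends to $J$. For a bounded process $X$, let $\av X$ be a fixed Banach limit, along this sequence, of $k^{-1}\sum_{t<k}\E X(t)$. This functional is linear, monotone and invariant under time shifts.

Define the \emph{losses} $q_i=r_i+\lambda_iw\ge0$ and the corrected level $z=b-g(x)$. Let $j=\bar E+\max e+2\max|g|$. Then $|z-b|\le j$, and neither $b$ nor $z$ moves by more than $j$ in a slot.

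\begin{lemma}\label{l:account}
(a) $\av{q_1}=\av{q_2}=G$.

(b) In a regular instance, $\av{\ind{x\notin Y}}\le C\av{\min(r_1,r_2)}$.

(c) If $\Delta>0$, then for all $n,t,L$,
\begin{equation}\label{block}
\E\Big[\sum_{\tau=t}^{t+L-1}\big(v_n+Cr_{n,1}+Cr_{n,2}\big)(\tau)\Big|\F_t\Big]\ge L\sigma_n^2-C .
\end{equation}
Moreover, $\sigma^2-CG\le\av v\le\sigma^2+C\av{\ind{u\ne\pi^0(x)}}$.
\end{lemma}
\begin{IEEEproof}
(a) The terms $P_nh_{n,i}-h_{n,i}$ average to zero, so $\av{r_i}=G+\lambda_i(\av e-\bar E)$. Since $b$ is bounded, $\av w=\bar E-\av e$.

(b) Client $n$ can leave $Y_n$ only by an action that is greedy at neither price. In such a slot $\min(r_1,r_2)\ge1/C$. By (A), the client returns within expected time $C$.

(c) There are finitely many pure policies. So for large $C$, the MDP with cost $v_n+Cr_{n,1}+Cr_{n,2}$ has optimal average $\sigma_n^2$. Summing its optimality inequality gives \eqref{block}, and hence the lower bound on $\av v$. Poisson's equation for $\pi^0$ gives a function $k$ with $v+Pk-k=\sigma^2$ whenever $u=\pi^0(x)$. Averaging gives the upper bound.
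\end{IEEEproof}

The next lemma prices the fluctuations of the battery away from its ends.

\begin{lemma}\label{l:quad}
Let $\Delta>0$ and $I=[y,y+M]$ with $M>0$. Let $\chi$ equal $0$ to the left of $I$, equal $1$ to its right, and be linear on $I$. Put $I^-=[y+j,y+M-j]$ and
\[
R=\av{(1-\chi(z))q_1+\chi(z)q_2}.
\]
Then
\begin{equation}\label{quad}
\frac{\Delta}{2M}\av{v\ind{z\in I^-}}\le G-R\le\frac{\Delta}{2M}\big(\av v+CG\big).
\end{equation}
If $K>0$, then for every $y$,
\begin{equation}\label{unit}
\av{\ind{y\le b\le y+1}}\le CG .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $z'=z(t+1)$. By \eqref{poisson}, $z'-z$ has conditional mean $(q_2-q_1)/\Delta$. Its conditional variance is $v$, since $b(t+1)$ is $\F_t$-measurable. Let $f'=\chi$. The remainder
\[
f(z')-f(z)-\chi(z)(z'-z)
\]
lies between $0$ and $(z'-z)^2/(2M)$, and equals the latter when $z\in I^-$. Its average is $\av{\chi(z)(q_1-q_2)}/\Delta=(G-R)/\Delta$. Since $(q_2-q_1)^2\le C(q_1+q_2)$, this proves \eqref{quad}.

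Now let $K>0$. Sum \eqref{block} over $n$, and fix $L$ so that the right side is at least $1$. If $b(t)\in[y,y+1]$, then $z$ stays in $I^-$ during the block, for an interval $I$ of constant length. Hence the left side of \eqref{unit} is at most $L\av{v\ind{z\in I^-}}+CG$. Apply \eqref{quad}.
\end{IEEEproof}

We next price the time spent near an end of the battery. The exponent must be exact and free of polynomial factors, since either defect would destroy the additive constant in Theorem~\ref{th:main}.

\begin{lemma}\label{l:edge}
Let $i=1$, or let $i=2$ and $\lambda_2>0$. Fix a set $Y$ of joint states, numbers $\theta,\theta',\eta>0$, and nonnegative functions $\varphi,\varphi'$ with a common support $S$. Suppose that, for $x\in Y$ and $i$-greedy $u$,
\begin{align*}
\exp(s_i\theta(e-\bar E))P\varphi&\ge\varphi,\\
\exp(s_i\theta'(e-\bar E))P\varphi'&\ge\exp(\eta)\varphi'.
\end{align*}
Put $\tilde q=q_i+\ind{x\notin Y}$ and $Q_i=\av{\tilde q\exp(-\theta d_i)}$. Then for every real $a$,
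\[
\av{\ind{d_i\le a,\ x\in S}}\le C\exp(\theta a)\,Q_i ,
\]
where $C$ may also depend on the fixed data.
\end{lemma}
\begin{IEEEproof}
Drop the index $i$. Call a slot \emph{good} if $x\in Y$ and $r=0$. In any other slot $\tilde q\ge1/C$. Let $\Phi=\exp(-\theta d)\varphi(x)$.

In each slot $d$ changes by $-s(e-\bar E+w)$. So in a good slot $\E[\Phi(t+1)|\F_t]\ge\exp(s\theta w)\Phi(t)$. If $s=-1$ we have $w\le\tilde q/\lambda_2$. Hence, in every slot,
\begin{equation}\label{sub}
\E[\Phi(t+1)|\F_t]\ge(1-C\tilde q(t))\Phi(t).
\end{equation}
Let $\xi(t)=\log^+(\Phi(t+1)/\Phi(t))$ if $x(t)\in S$, and $\xi(t)=0$ otherwise. Then $0\le\xi\le C$.

\emph{Step 1.} We claim that for some constant $L$,
\begin{equation}\label{move}
\E\Big[\sum_{\tau=t}^{t+L-1}(\xi^2+\tilde q)(\tau)\Big|\F_t\Big]\ge\frac1C\quad\text{if }x(t)\in S .
\end{equation}
In a good slot with $x\in S$, some possible successor $x'$ satisfies
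\[
\exp(s\theta'(e-\bar E))\varphi'(x')\ge\exp(\eta)\varphi'(x),
\]
and so lies in $S$. Let $p_0$ be the smallest positive joint transition probability. With probability at least $p_0^L$, the system moves to such successors for as long as the slots of the block are good. We work on this event.

If some slot is not good, then $\sum\tilde q\ge1/C$. Otherwise $s\sum(e-\bar E)\ge(\eta L-C)/\theta'$. For a large constant $L$ this gives
\[
\sum\xi\ge\log\frac{\Phi(t+L)}{\Phi(t)}\ge2+s\theta\sum w .
\]
Then either $\sum\xi^2\ge1/L$, or $s=-1$ and $\sum\tilde q\ge\lambda_2/\theta$. This proves \eqref{move}.

\emph{Step 2.} Put $m=\exp(-\theta a)$ and $f(y)=y-m\log(1+y/m)$. Then $0\le f'\le1$ and $f''(y)=m/(m+y)^2$. Consider the remainder
\[
f(\Phi(t+1))-f(\Phi(t))-f'(\Phi(t))\big(\Phi(t+1)-\Phi(t)\big).
\]
It is nonnegative, and by \eqref{sub} its average is at most $CQ$. If $\xi(t)>0$ and $d(t)\le a+Lj$, then
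\[
m/C\le\Phi(t)<\Phi(t+1)\le C\Phi(t),
\]
so the remainder is at least $m\xi^2/C$. Therefore $m\av{\xi^2\ind{d\le a+Lj}}\le CQ$. By the definition of $Q$, the same bound holds with $\tilde q$ in place of $\xi^2$.

If $d(t)\le a$, then $d\le a+Lj$ throughout the block. Multiply \eqref{move} by $\ind{d(t)\le a,\ x(t)\in S}$ and average to finish.
\end{IEEEproof}

In a regular instance with $\theta_i<\infty$, continuity gives $\Gamma_i(\theta_i)=0$, while $\Gamma_i(\theta_i+1)>0$. By \eqref{eigen}, Lemma~\ref{l:edge} applies with $\theta=\theta_i$ and $\theta'=\theta_i+1$. We extend $\varphi$ and $\varphi'$ by $1$ outside $Y$, so that $S$ is the whole space.

\begin{lemma}\label{l:lower}
If $G\le\eps$, then $\beta\ge K/\eps-C$. In a regular instance, $\beta\ge\Psi(\eps)-C$.
\end{lemma}
\begin{IEEEproof}
The first claim is trivial if $K=0$. Otherwise take $I=[-2j,\beta+2j]$, so that $z\in I^-$ always. Then \eqref{quad} and Lemma~\ref{l:account}(c) give $G(\beta+4j)\ge K-CG$, as required.

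For the second claim we may take $\eps$ small, since $\Psi$ is otherwise bounded. For a constant $A\ge0$, put
\[
a_i=\begin{cases}(\log(1/\eps)-A)/\theta_i,&\theta_i<\infty,\\-3j,&\theta_i=\infty.\end{cases}
\]
The event $d_i\le a_i+2j$ is impossible if $\theta_i=\infty$. Otherwise Lemma~\ref{l:edge} gives
\begin{equation}\label{layer}
\av{\ind{d_i\le a_i+2j}}\le C\exp(-A)\,Q_i/\eps .
\end{equation}
The constants $C$ in this proof do not depend on $A$.

\emph{Case $K=0$.} Lemma~\ref{l:account} gives $Q_i\le C\eps$. For large $A$, each frequency in \eqref{layer} is at most $1/3$. Thus $d_1>a_1$ and $d_2>a_2$ sometimes hold together, and $\beta=d_1+d_2>a_1+a_2$.

\emph{Case $K>0$.} Use $I=[a_1,\beta-a_2]$ in Lemma~\ref{l:quad}. By the first claim, for small $\eps$ we have $M\ge K/(2\eps)$ and $\exp(-\theta_i\beta/4)\le\eps$. For small $\eps$ we also have that $q_i$ has weight at least $1/2$ in $R$ whenever $d_i\le\beta/4$. Since $\av{\min(r_1,r_2)}\le R$, Lemma~\ref{l:account} now gives
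\[
Q_i\le CR+\eps^2 .
\]
If $z\notin I^-$, then $d_i\le a_i+2j$ for some $i$. So \eqref{quad}, \eqref{layer} and Lemma~\ref{l:account}(c) give
\[
\eps\ge R+\frac{K-C\eps}{M}-\frac{C\exp(-A)}{\eps M}R .
\]
As $\eps M\ge K/2$, we can fix $A$ so that the last term is at most $R$ in size. Then $M\ge K/\eps-C$, and $\beta=M+a_1+a_2$ gives the claim.
\end{IEEEproof}

\section{Construction of the Decentralized Policy}\label{sec:upper}
\subsection{Policies for the two ends of the battery}
For a given policy, define
\[
Z_i=\sup_{k\ge0}\ s_i\sum_{t<k}(e(t)-\bar E).
\]
\begin{lemma}\label{l:guard}
Let $i=1$, or let $i=2$ and $\lambda_2>0$. There are $i$-greedy pure policies $\pi_n^i$ and a number $\vartheta_i\in(0,\infty]$ such that, under $\pi^i$ and from every initial state,
\begin{equation}\label{tail}
\Pr(Z_i\ge a)\le C\exp(-\vartheta_ia).
\end{equation}
For $\vartheta_i=\infty$ this means $Z_i\le C$. In a regular instance $\theta_i>0$, and for initial states in $Y$ one can take $\vartheta_i=\theta_i$.
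\end{lemma}
\begin{IEEEproof}
Choose pure policies that are optimal at all prices $\lambda_i+s_i\eta$ with $\eta\ge0$ small. Since $D$ decreases strictly in that direction, their total mean energy $E'$ satisfies $\mu:=s_i(\bar E-E')>0$. Make them $i$-greedy outside their recurrent classes, which leaves $E'$ unchanged.

By Poisson's equation,
\[
s_i\sum_{t<k}(e(t)-\bar E)=\mathcal M_k-\mu k+O(1),
\]
where $\mathcal M$ is a martingale with bounded increments. By Hoeffding's lemma, $\exp(\vartheta(\mathcal M_k-\mu k))$ is a supermartingale for small $\vartheta>0$. The maximal inequality gives \eqref{tail}. Also $\E\exp(\vartheta s_i\sum_{t<k}(e-\bar E))$ is bounded in $k$. In a regular instance this forces $\Gamma_i(\vartheta)\le0$, so $\theta_i>0$.

If $\theta_i<\infty$, use instead the minimizers at $\theta_i$. By the equality case of \eqref{eigen},
\[
\exp\Big(s_i\theta_i\sum_{t<k}(e(t)-\bar E)\Big)\varphi(x(k))
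\]
is a martingale, and \eqref{tail} holds with $\vartheta_i=\theta_i$.

If $\theta_i=\infty$, one choice of minimizers serves an unbounded set of $\theta$ with $\Gamma_i(\theta)\le0$. Let $\mu_n$ be the largest mean of $s_ie_n$ over the cycles of client $n$'s transition graph on $Y_n$. A Perron root is at least the geometric mean of the entries along any cycle. Hence $\Lambda_{n,i}(\theta)\ge\theta\mu_n-C$ for those $\theta$, and $\sum_n\mu_n\le s_i\bar E$. Every path splits into cycles and a simple path, so $Z_i\le C$.
\end{IEEEproof}

If $\lambda_2=0$, let $\pi^2$ be any $2$-greedy policy and put $\vartheta_2=\infty$. No tail bound is needed in that case.

\subsection{The broadcast rule}
First suppose $\Delta>0$ and $\sigma=0$. Under $\pi^0$, equation \eqref{poisson} gives $e(t)-\bar E=g(x(t))-g(x(t+1))$. So $\pi^0$ is $j$-feasible and has cost $J^\star$. From now on, either $\Delta=0$ or $K>0$.

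Let $H>j$ be a large constant and put
\[
a_i=H+j+\vartheta_i^{-1}\log(1/\eps).
\]
If $\Delta=0$, let $\beta=a_1+a_2$. If $K>0$, let $\beta=a_1+a_2+M+2j$, with $M\ge K/\eps$ to be chosen. \emph{Zone 1} is $\{b<a_1\}$ and \emph{zone 2} is $\{b\ge\beta-a_2\}$. The \emph{middle zone} lies between them, and is empty if $\Delta=0$. The five symbols are as follows.
\begin{itemize}
\item \textsc{Stop} is sent from the time $b$ falls below $j$ until $b\ge H$. It overrides the other symbols, and all clients idle.
\item \textsc{End}$_i$, for $i=1,2$, is sent in zone $i$. Client $n$ uses $\pi^i_n$.
\item \textsc{Mid}$_i$, for $i=1,2$, is sent in the middle zone when it was entered from zone $i$. Client $n$ uses $\pi^0_n$ on the recurrent class of $\pi_n^0$, and $\pi_n^i$ elsewhere.
\end{itemize}
The symbols act as the prices $\infty$, $\lambda_i$ and an intermediate price. The rule is $\beta$-feasible, because energy is spent only when $b\ge j$. In a regular instance it keeps $x$ in $Y$.

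\begin{lemma}\label{l:upper}
There is a $\beta$-feasible broadcast policy with $G\le\eps$ and $\beta\le K/\eps+C\log(2/\eps)$. In a regular instance one can have $\beta\le\Psi(\eps)+C$, and also $G=0$ if $K=\gamma=0$.
\end{lemma}
\begin{IEEEproof}
Let $\nu$ be the frequency of slots in which a visit to a zone begins.

A visit to zone 1 begins with $b\ge H+\vartheta_1^{-1}\log(1/\eps)$. By \eqref{tail}, for large $H$ it contains a \textsc{Stop} episode with probability at most $\eps/2$. Each episode ends with $b\ge H$, so another follows in the same visit with probability at most $1/2$. An episode lasts at most $H/\bar E+1$ slots.

Overflow occurs only in zone 2. Its total during a visit is at most $(Z_2-d_2)^+$, with $Z_2$ and $d_2$ taken from the start of the visit. If $\lambda_2>0$, this has finite mean for the initial visit and mean at most $C\eps$ for later ones. Therefore
\begin{equation}\label{rare}
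\av{\ind{\textsc{Stop}}}+\lambda_2\av w\le C\eps\nu .
\end{equation}
The left side is zero if $\vartheta_1=\vartheta_2=\infty$ and $H$ is large.

\emph{Case $\Delta=0$.} All actions outside \textsc{Stop} are greedy. So $G=\av{q_1}\le C\eps$, and $G=0$ if both $\vartheta_i$ are infinite. Replacing $\eps$ by $\eps/C$ adds only a constant to $\beta$.

\emph{Case $K>0$.} Every visit after the first begins within $j$ of a zone boundary, so $\nu\le CG$ by \eqref{unit}. Apply Lemma~\ref{l:quad} with $I=[a_1+j,\beta-a_2-j]$, which has length $M$. In zone $i$ only $q_i$ has weight in $R$. By \eqref{rare}, the two end zones contribute at most $C\eps G$ to $R$.

Consider a visit to the middle zone from zone $i$. Throughout it $q_i=0$. Let $\tau$ be the time until the visit ends or every client is in the recurrent class of its $\pi^0_n$. By (A), $\E\tau^2\le C$. For the rest of the visit $u=\pi^0(x)$ and $q_1=q_2=0$. After $k$ slots of the visit, the weight of the other loss is at most $(k+1)j/M$. Each visit thus contributes at most $C/M$ in expectation. Writing $O_i$ for the frequency of zone $i$, we obtain
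\[
R\le CG(\eps+1/M),\quad\av v\le\sigma^2+C(G+O_1+O_2).
\]

By \eqref{unit}, $O_i\le Ca_iG\le CG\log(2/\eps)$. In a regular instance we claim that $O_i\le CG$. This is clear if $\theta_i=\infty$, since $a_i$ is then constant. Otherwise Lemma~\ref{l:edge} gives $O_i\le CQ_i/\eps$. Here $x\in Y$ always, the losses vanish in the middle zone, and $d_i\ge M$ in the opposite zone. So \eqref{rare} gives
\[
Q_i\le C\eps G+G\exp(-\theta_iM)\le C\eps G,
\]
which proves the claim.

Let $\Xi=1$ in a regular instance, and $\Xi=\log(2/\eps)$ otherwise. The upper bound in \eqref{quad} becomes
\[
GM\le K+C_0G(\eps M+\Xi),
\]
with $C_0$ independent of $M$ and $\eps$. For $\eps\le1/(2C_0)$, take $M=K/\eps+2C_0(K+\Xi)$. Then $M-C_0(\eps M+\Xi)\ge K/\eps$, so $G\le\eps$. For larger $\eps$, use the policy built for $1/(2C_0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Parts (i) and (ii) follow from Lemmas~\ref{l:lower} and~\ref{l:upper}. For (iii), let $G_0=J_{\mathrm c}(\beta)-J^\star\ge0$, and note that a feasible policy remains feasible when the allowance grows.

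If $G_0\ge1$, apply Lemma~\ref{l:upper} with $\eps=1$. Otherwise $\beta\ge\Psi(\eps)-C$ for all $\eps\in(G_0,1]$. If $G_0>0$, continuity gives $\beta\ge\Psi(G_0)-C$, and Lemma~\ref{l:upper} gives a gap of at most $G_0$ with allowance at most $\beta+2C$. If $G_0=0$, then $\Psi$ is bounded, so $K=\gamma=0$, and Lemma~\ref{l:upper} gives zero gap with a constant allowance.
\end{IEEEproof}

\section{Application to Video Streaming}\label{sec:video}
We now take the clients of~\cite{sk}, omitting the index $n$ where possible. The state is the buffered play time $x\in\{0,\dots,B\}$, and a packet plays for $T$ slots. We assume $B>T\ge2$.

At levels $x\le B-T+1$ the client may request a transmission $u$, which specifies a resolution and a power. It uses energy $e(u)>0$ and succeeds with probability $p(u)\in(0,1)$. Idling has $p=0$, and is the only action at higher levels. The next state is $(x-1)^++T$ on success and $(x-1)^+$ otherwise. The cost is
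\[
\ind{x=0}+p(u)c^{\rm res}(u)+(1-p(u))\ind{x=1}c^{\rm out},
\]
where $c^{\rm res}$ prices the resolution and $c^{\rm out}\ge0$ prices the start of an outage. Repeated failures empty the buffer, so (A) holds.

A client that is never served has average cost $1$. We call the least $\lambda\ge0$ with $\rho(\lambda)=1$ its \emph{cutoff price}.

\begin{lemma}\label{l:video}
Below the cutoff price, every optimal pure policy transmits at all levels $x\le B-T+1$ and has recurrent class $\{0,\dots,B\}$. Above it, every optimal pure policy has recurrent class $\{0\}$.

At a positive cutoff price, if $c^{\rm out}>0$, both idling and some transmission are greedy at level $0$, and only transmissions are greedy at levels $1,\dots,B-T+1$.
\end{lemma}
\begin{IEEEproof}
Let $h$ solve the optimality equation at price $\lambda$. For $x\ge1$ define
\begin{align*}
\delta(x)&=h(x-1)-h(x)+c^{\rm out}\ind{x=1},\\
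V(x)&=\delta(x)+\dots+\delta(x+T-1),\\
\psi(V)&=\max_u\{p(u)(V-c^{\rm res}(u))-\lambda e(u)\}\ge0 .
\end{align*}
The function $\psi$ is a nondecreasing contraction. The optimality equation reads
\[
\delta(x)=\rho+\psi(V(x))\quad(1\le x\le B-T+1),
\]
with $\delta(x)=\rho$ at higher levels and $\rho=1-\psi(V(1)-c^{\rm out})$ at level $0$. Where there is a choice, idling is greedy exactly when the corresponding value of $\psi$ is zero.

Suppose $\psi(V(1))>0$. If $\psi(T\rho)=0$, backward induction and the contraction property give $\delta\equiv\rho$, so $V(1)=T\rho$, a contradiction. Hence $\psi(T\rho)>0$. Since $V(x)\ge T\rho$, idling is not greedy at any of the levels $1,\dots,B-T+1$.

Below the cutoff, $\psi(V(1)-c^{\rm out})=1-\rho>0$. So the previous paragraph applies, and idling is not greedy at $0$ either. As $T\ge2$, all levels are then recurrent. Above the cutoff, an optimal policy with positive mean energy would give $\rho<1$ at slightly lower prices, which is impossible.

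At a positive cutoff, idling is greedy at $0$ because $\rho=1$. A policy that is optimal just below the cutoff is still optimal, so some transmission ties with idling at $0$. Then $c^{\rm out}>0$ gives $\psi(V(1))>0$.
\end{IEEEproof}

We say that the clients are in \emph{general position} if each has $c^{\rm out}>0$ and a positive cutoff price that is not a breakpoint of $\rho_m$ for any other client $m$. The breakpoint condition holds for almost every rescaling of the clients' energies.

\begin{theorem}\label{th:video}
(i) A streaming instance is regular if neither $\lambda_1$ nor $\lambda_2$ is a cutoff price. In particular, it is regular if $\rho_n(\lambda_1)<1$ for all $n$.

(ii) For clients in general position, and all but finitely many budgets $\bar E$, the conclusions of Theorem~\ref{th:main}(ii) and (iii) hold. At a cutoff price, the exponents $\theta_i$ are those defined in the proof.
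\end{theorem}
\begin{IEEEproof}
(i) By Lemma~\ref{l:video}, each client has a single recurrent class at each of the two prices, and it is closed under idling. The two classes agree, because some policy is optimal at both prices.

(ii) Discard the finitely many budgets with $\Delta>0$, so that $K=0$. By (i) we may suppose that the optimal price $\lambda$ is the cutoff of client 1. The other clients then satisfy Definition~\ref{def:reg}, and their $\rho_n$ are affine near $\lambda$. Their slopes $E_n$ have sum $E'<\bar E$, since $D$ decreases to the right of $\lambda$. Put $Y_1=\{0,\dots,B_1\}$. Lemma~\ref{l:account}(b) still holds. We establish Lemmas~\ref{l:edge} and~\ref{l:guard} at each end.

\emph{The full end.} Define $\Lambda_{1,2}$, and hence $\theta_2$, using only the greedy policies that transmit at level $0$. These are irreducible. Since $\Lambda_{1,2}\le0$, inequality \eqref{eigen} also holds when client 1 idles at $0$. The proofs of both lemmas then apply unchanged.

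\emph{The empty end.} Restrict the matrices \eqref{matrix} of client 1 to $\{1,\dots,B_1\}$, where they are irreducible. Let $\Lambda(\theta)$ be the logarithm of their least Perron root. It is strictly increasing, with $\Lambda(0)<0$. Put
\[
\Gamma^{\rm off}(\theta)=\sum_{n\ge2}\Lambda_{n,1}(\theta)-\theta\bar E,\qquad\Gamma^{\rm on}=\Gamma^{\rm off}+\Lambda .
\]
Define $\theta_1$ from $\Gamma_1=\max(\Gamma^{\rm off},\Gamma^{\rm on})$. As in Lemma~\ref{l:guard}, $E'<\bar E$ gives $\theta_1>0$.

If both functions vanish at $\theta_1$, then $\Lambda(\theta_1)=0$ determines $\theta_1$, and $\Gamma^{\rm off}(\theta_1)=0$ determines $\bar E$. Discard this budget, of which there is at most one per client. For finite $\theta_1$, exactly one function now vanishes at $\theta_1$, and it is positive just beyond $\theta_1$. The other is negative at $\theta_1$.

To prove \eqref{tail}, let $\pi^1$ use the minimizers at $\theta_1$, with client 1 idling at $0$. Split the trajectory at the time client 1 empties. The Perron vectors give a nonnegative supermartingale on each part, where on the first part we give level $0$ the value zero. One part has tail exponent $\theta_1$. By continuity, the other has a strictly larger exponent under the same policies. Both bounds are uniform in the starting state, and $Z_1$ is at most $j$ plus the sum of the two suprema. Hence \eqref{tail} holds with $\vartheta_1=\theta_1$. If $\theta_1=\infty$, the cycle argument applies to both parts. The case $\Delta=0$ of Lemma~\ref{l:upper} follows.

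We turn to Lemma~\ref{l:edge}. If $\Gamma^{\rm off}(\theta_1)=0$, take client 1's factor in $\varphi$ and $\varphi'$ to be constant. Since its energy is nonnegative, the lemma applies with $S$ the whole space. If $\Gamma^{\rm on}(\theta_1)=0$, take its Perron vectors, extended by zero at level $0$. The lemma then applies with $S=\{x_1\ne0\}$. In both cases
\[
\av{\ind{b\le a,\ x_1\ne0}}\le C\exp(\theta_1a)G .
\]
For $n\ge2$, the inequality $\av{c_n+\lambda'e_n}\ge\rho_n(\lambda')$ at prices $\lambda'$ near $\lambda$ gives $|\av{e_n}-E_n|\le CG$. Also $\av w\le G/\lambda$. So $\av{e_1}\ge\bar E-E'-CG$. Each transmission succeeds with probability at least $1/C$, and therefore $\av{\ind{x_1\ne0}}\ge1/C_1$ for small $G$ and some constant $C_1$. The case $K=0$ of Lemma~\ref{l:lower} now goes through on the event $x_1\ne0$, with $1/(3C_1)$ in place of $1/3$.

The proof of Theorem~\ref{th:main} uses only Lemmas~\ref{l:lower} and~\ref{l:upper}, so it applies.
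\end{IEEEproof}

\section{Streaming without a Broadcast}\label{sec:silent}
The policies of~\cite{sk} are silent. We show that under \eqref{window} silence is costly.

Let $\lambda>0$ maximize $D$. If $\rho_n$ is differentiable at $\lambda$, choose $\eta_n\in(0,\lambda]$ so that $\rho_n$ is affine on $[\lambda-\eta_n,\lambda+\eta_n]$. In this section, $r_{n,i}$, $E_n$, $g_n$, $v_n$ and $\sigma_n$ are defined from this interval in place of $[\lambda_2,\lambda_1]$. Equations \eqref{poisson} and \eqref{block} remain valid, with $\Delta$ replaced by $2\eta_n$. Let $\mathcal N$ be the set of such clients with $\sigma_n>0$. Put $j_n=\max g_n-\min g_n$ and
\[
\alpha=\sum_{n\in\mathcal N}\frac{\eta_n\sigma_n^3}{16j_n^2}.
\]

\begin{theorem}\label{th:silent}
(i) Under (A), $\beta_{\mathrm s}(\eps)\le C/\eps$.

(ii) If $\lambda>0$ maximizes $D$, then $\beta_{\mathrm s}(\eps)\ge\alpha^2/(4\lambda\eps)-C$.

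(iii) A video client belongs to $\mathcal N$ whenever $\lambda$ is below its cutoff price and is not a breakpoint of $\rho_n$.
\end{theorem}
\begin{IEEEproof}
(i) Give each client the mean power that it uses in the optimal solution of~\cite{sk}. If this is zero, let it keep its policy, which never spends energy. Otherwise apply Theorem~\ref{th:main}(i) to that client alone, with accuracy $\eps/N$. The client can compute its own symbols, and the allowances add.

(ii) Take a $\beta$-feasible silent policy with $G\le\eps$. We may assume that $\alpha>0$ and $\eps$ is small. Let $\bar r_n=(r_{n,1}+r_{n,2})/2$. As in Lemma~\ref{l:account}(a),
\begin{equation}\label{silentloss}
\sum_{n\in\mathcal N}\av{\bar r_n}+\lambda(\bar E-\av e)\le\eps .
\end{equation}
Over the window of length $W$ starting at $t$, let $\mathcal E_n$, $\mathcal R_n$ and $\mathcal M_n$ be the sums of $e_n(\tau)$, $\bar r_n(\tau)$ and $g_n(x_n(\tau+1))-P_ng_n(\tau)$. By \eqref{poisson}, for $n\in\mathcal N$,
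\[
|\mathcal E_n-E_nW-\mathcal M_n|\le\mathcal R_n/\eta_n+C .
\]

Condition on the common seed, and let $\mathcal E_n^{\max}$ be the essential supremum of $\mathcal E_n$. The clients are now independent, so \eqref{window} forces $\sum_n\mathcal E_n^{\max}\le\bar EW+\beta$. We have $\E\mathcal M_n=0$ and $\E|\mathcal E_n-\E\mathcal E_n|\le2(\mathcal E_n^{\max}-\E\mathcal E_n)$. Since $\eta_n\le\lambda$, it follows that
\[
\frac{\eta_n}2\E|\mathcal M_n|\le\lambda(\mathcal E_n^{\max}-\E\mathcal E_n)+\E\mathcal R_n+C .
\]
Sum over $\mathcal N$, and add the nonnegative terms $\lambda(\mathcal E_n^{\max}-\E\mathcal E_n)$ of the other clients. Averaging over the seed and over $t$, and using \eqref{silentloss}, gives
\[
\sum_{n\in\mathcal N}\frac{\eta_n}2\av{|\mathcal M_n|}\le\lambda\beta+\eps W+C .
\]

By \eqref{block}, $\av{\mathcal M_n^2}=W\av{v_n}\ge W(\sigma_n^2-C\eps)$. Azuma's inequality gives $\av{\mathcal M_n^4}\le16j_n^4W^2$. By H\"older's inequality, for small $\eps$,
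\[
\av{|\mathcal M_n|}\ge\frac{\av{\mathcal M_n^2}^{3/2}}{\av{\mathcal M_n^4}^{1/2}}\ge\frac{\sigma_n^3\sqrt W}{8j_n^2}.
\]
Thus $\alpha\sqrt W\le\lambda\beta+\eps W+C$. Take $W=\lceil\alpha^2/(4\eps^2)\rceil$.

(iii) By Lemma~\ref{l:video}, $\pi_n^0$ transmits at all levels up to $B-T+1$. Suppose $\sigma_n=0$. Then $g_n(x-1+T)=g_n(x-1)$ for $1\le x\le B-T+1$. By \eqref{poisson}, the energy used at any level $x\ge1$ is $E_n+g_n(x)-g_n(x-1)$. This takes the same value at $x=B-T$ and at $x=B$. But the client transmits at the first level and idles at the second, a contradiction.
\end{IEEEproof}

If $\Delta=0$ and $\mathcal N$ is nonempty, the broadcast therefore reduces the required allowance from $\Theta(1/\eps)$ to $O(\log(1/\eps))$. Now take $N$ identical clients with a fixed budget per client and $K>0$, and let $\lambda$ be an interior maximizer. The coefficient of $1/\eps$ is then proportional to $N$ with the broadcast, and at least of order $N^2$ without it.

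\section{Concluding Remarks}\label{sec:end}
The optimality of decentralized streaming extends from an average power constraint to a constraint on every window of every sample path. In regular instances, and for video clients in general position at all but finitely many budgets, a five-valued broadcast and a constant extra allowance match any centralized controller. Each client solves its own priced problem. It breaks ties by variance in the middle of the battery, and by a risk-sensitive criterion near its ends.

For other instances we have matched the two classes only to within $O(\log(1/\eps))$. These include instances in which several identical clients are at their cutoff price together. We have also not determined how $\kappa$ grows with $N$.

\end{document}
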